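# Influence Maximization from Corrupted Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence maximization from samples (IMS) asks for $k$ influential seeds in an unknown network, given only cascades started from random seed sets. Known IMS algorithms trust every cascade. In this paper, we ask how much of the data can be false. Suppose that each node is seeded independently with probability between $\gamma$ and $1-\gamma$, and that a cascade has at most $ck$ seeds on average. We show that on every independent cascade or linear threshold network, polynomially many cascades give approximation ratio $1/(1+c+1/k)-\varepsilon$, even if an adversary rewrites an $\Omega(\varepsilon^4\gamma)$ fraction of them and controls $\Omega(\varepsilon^2k)$ users in the rest. The orders $\gamma$ and $\varepsilon^2k$ are optimal. In contrast, learning the influence spread function can already be impossible when an $O(\gamma/\sqrt n)$ fraction is rewritten. Our general algorithm takes exponential time, and we give a polynomial-time algorithm for corrupted users on learnable networks. The main tool is a random set of $\varepsilon k$ extra seeds, computable in polynomial time, that makes the relative error of the influence spread Lipschitz in the edge parameters with a constant independent of the network size.

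**Keywords:** influence maximization, optimization from samples, robust estimation, stable lotteries

## 1 Introduction

In the influence maximization problem (Kempe et al., 2003), we choose $k$ seeds in a social network with $n$ nodes so that the resulting cascade reaches as many nodes as possible in expectation. When the network is known, ratio $1-1/e-\varepsilon$ is attainable in polynomial time under both the independent cascade (IC) model and the linear threshold (LT) model.

Zhang et al. (2021) introduced influence maximization from samples (IMS), in which the input is a collection of past cascades. They obtained a constant approximation on every network, assuming that seeds are independent, that each seeding probability lies in $[\gamma,1-\gamma]$, and that seed sets have expected size $O(k)$.

Their result takes the data at face value. However, logs contain errors, and users who want to be chosen as seeds have a reason to forge cascades or to hire accounts that amplify them. This suggests the following problem, which to our knowledge has not been studied.

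> **IMS from corrupted samples.** An adversary controls $b$ unknown users while the cascades are collected, and then rewrites an $\eta$ fraction of the cascades. For which $\eta$ and $b$ can we still approximate the optimal seed set of the true network?

Rewriting a fraction of order $\gamma$ can erase every cascade that a given node seeds, so $\eta=O(\gamma)$ is necessary. The existing analysis stops far below this level. It needs every edge parameter to accuracy $O(k/n^3)$, while the adversary can move an estimate by about $\eta/\gamma$. Some sensitivity is real, since one wrong edge can change the spread of a set by $n-1$. We therefore also study an intermediate problem.

> **Influence maximization on an inaccurate network.** We are given a network whose parameters differ from the true ones by at most $d$ in total. For which $d$ can we still approximate the optimal seed set of the true network?

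Our contributions are as follows.

First, we solve the intermediate problem. Any $\kappa$-approximation algorithm can be converted, with polynomial overhead, into one with ratio $\kappa-6\sqrt{d/k}$ (Theorem 1). The idea is to spend a few seeds on random *anchors*, after which the incoming edges of no single node matter much. With the estimators of Zhang et al. (2021), this gives a polynomial-time IMS algorithm that tolerates $\Omega(\varepsilon^2k)$ corrupted users (Theorem 2).

Second, we show that $\eta=\Theta(\gamma)$ can be tolerated on every IC or LT network, together with $\Omega(\varepsilon^2k)$ corrupted users (Theorem 3). This is our main result. If seed sets have expected size at most $ck$, the ratio is $1/(1+c+1/k)-\varepsilon$, which approaches $1$ for small $c$ and large $k$. The algorithm uses polynomially many samples but exponential time.

Third, we prove lower bounds (Theorems 4–6). No constant ratio is possible at $\eta=2\gamma$ when $k=o(n)$. Under the IC model the ratio must decay like $1/c$, and in both models $b$ users force a loss of order $\sqrt{b/k}$. Finally, at $\eta=4\gamma/\sqrt n$ it can be impossible to tell whether a node has spread $1$ or $n/2$. Thus optimizing the spread tolerates order $\sqrt n$ times more corruption than learning it.

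### 1.1 Related Work

IMS belongs to the optimization-from-samples framework of Balkanski et al. (2017). Chen et al. (2020) and Zhang et al. (2021) use a random seed set to take care of nodes whose incoming edges cannot be learned, and we borrow this idea. Liu et al. (2025) revisit IMS through offline combinatorial bandits. He et al. (2016) learn influence functions when activations are missing at random. None of these works allows adversarial data.

Robust influence maximization studies a given family of possible networks (He and Kempe, 2015, 2016; Chen et al., 2016; Kalimeris et al., 2019). That literature gives instability and hardness results, bicriteria algorithms, and guarantees for narrow intervals or low-dimensional families. The standard perturbation bound for the spread is $n\|p-\hat p\|_1$ (Narasimhan et al., 2015; Zhang et al., 2021). For sets containing $r$ anchors, our Lemma 4 replaces the factor $n$ by $2/(r+1)$ times the optimal spread.

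Our proofs use the reverse searches of Borgs et al. (2014). Guo et al. (2020) and Zhang (2026) save running time by stopping these searches at reserved seeds. In the latter work the reserved seeds are random, and they control one fixed weighted sum of the probabilities that nodes are expanded. We must control each of these probabilities separately. For this we adapt the stable lotteries of Cheng et al. (2019) from committee selection, including their computation by multiplicative weights.

Rewriting a fraction of the samples is the strong contamination model of robust statistics (Diakonikolas et al., 2016). The minimum distance estimator in Section 4.1 is classical (Yatracos, 1985; Donoho and Liu, 1988). The new step is to show that its guarantee suffices for optimization.

### 1.2 Organization

Section 2 gives the model and two standard tools. Section 3 constructs anchors and treats corrupted users. Section 4 treats corrupted cascades, Section 5 proves the lower bounds, and Section 6 lists open problems.

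## 2 Preliminaries

**Networks and diffusion models.** A network $G=(V,p)$ has $n\ge2$ nodes and a parameter $p_{uv}\in[0,1]$ for each ordered pair, with $p_{vv}=0$. We use the triggering form of the two models (Kempe et al., 2003). Each node $v$ independently draws a set $T_v\subseteq V\setminus\{v\}$.

- Under IC, each $u$ belongs to $T_v$ independently with probability $p_{uv}$.
- Under LT, $\sum_up_{uv}\le1$. The set $T_v$ equals $\{u\}$ with probability $p_{uv}$ and is empty with the remaining probability.

A seed set $S_0$ generates the cascade $S_{\tau+1}=S_\tau\cup\{v:T_v\cap S_\tau\ne\emptyset\}$. Given $S_0=X$, the events $v\in S_1$ are independent, and we denote their probabilities by $f_v(X)$. The algorithm knows which model is in use. All statements hold for both models unless one is named.

The spread $\sigma(S)$ is the expected size of the final active set. It is monotone and submodular. For a budget $1\le k\le n$, let $S^*$ be an optimal set and $\mathrm{OPT}=\sigma(S^*)\ge k$. Hats denote the corresponding objects of a second network $\hat G=(V,\hat p)$. We use the standard fact that every nonnegative monotone submodular $F$ satisfies
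$$\max_{|S|\le j}F(S)\le\frac ji\max_{|S|\le i}F(S)\qquad(1\le i\le j).\tag{1}$$

**Reverse search.** The reverse search from $z$ keeps a set $D$ of discovered nodes and a queue, both initially $\{z\}$. It repeatedly *expands* the first node $v$ of the queue: it removes $v$, reveals $T_v\setminus D$, and adds these nodes to $D$ and, in a fixed order, to the queue. We call $(D,v)$ the *state* before this expansion. If $R_z$ is the final discovered set, then
$$\sigma(S)=\sum_{z\in V}\Pr[R_z\cap S\neq\emptyset].$$
Write $\mathrm{TV}$ for total variation distance, and let $\mathrm{tv}(D,v)$ be the distance between the laws of $T_v\setminus D$ and $\hat T_v\setminus D$. In both models,
$$\mathrm{tv}(D,v)\le\min\Big\{1,\sum_{u\notin D}|p_{uv}-\hat p_{uv}|\Big\}.\tag{2}$$

**The corrupted sampling setting.** There are $t$ independent clean cascades. In each of them, node $u$ is a seed independently with an unknown probability $q_u$. We write $X\sim q$ for such a seed set. Our main result uses Assumption 2 of Zhang et al. (2021), which does not restrict the network.

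**Assumption 1.** For known $c>0$ and $\gamma\in(0,1/2]$,

1. $\sum_uq_u\le ck$;
2. $\gamma\le q_u\le1-\gamma$ for all $u\in V$.

The algorithm receives $t$ reported cascades. They are *$(\eta,b)$-corrupted* if there is a set $B$ of at most $b$ nodes such that all but at most $\eta t$ of them agree with their clean counterparts on $S_0$ and on $S_1\setminus B$. In particular, the adversary may decide when the non-seed members of $B$ become active, and may then rewrite $\eta t$ cascades entirely. It knows the network and the clean data, but not the algorithm's coins.

An algorithm with output $S^A$, $|S^A|\le k$, has *ratio $\rho$ with confidence $1-\delta$* if, against every adversary,
$$\Pr\big[\mathbb E[\sigma(S^A)]\ge\rho\cdot\mathrm{OPT}\big]\ge1-\delta.$$
As in Zhang et al. (2021, Theorem 4), the probability is over the data and the expectation is over the algorithm's coins.

**Two standard tools.**

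**Lemma 1** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). *Let $g_1,\dots,g_J\in[0,1]^V$, and let $\mu_j$ be the distribution with $\mu_j(v)\propto\exp\big(\sqrt{8\ln n/J}\sum_{i<j}g_i(v)\big)$. Then, for every $v$,*
$$\sum_jg_j(v)\le\sum_j\langle\mu_j,g_j\rangle+\sqrt{(J\ln n)/2}.$$

**Lemma 2** (Harris, 1960). *Two nonincreasing functions of independent Bernoulli variables have nonnegative covariance.*

## 3 Algorithms under Corrupted Users

We measure the error of a network by
$$\mathrm{dist}(G,\hat G)=\sum_{v\in V}\min\Big\{1,\sum_{u\in V}|p_{uv}-\hat p_{uv}|\Big\}\le\|p-\hat p\|_1.$$
A node contributes at most $1$ even if all its incoming parameters are wrong.

### 3.1 Anchors

Given $P\subseteq V$, say that $v$ is *exposed* in a reverse search if it is expanded, and neither $v$ nor any previously expanded node lies in $P$. If $P$ is seeded, errors at unexposed nodes cannot affect whether the root of the search is activated. Define
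$$e_v(P)=\sum_{z\in V}\Pr[v\text{ is exposed in the reverse search from }z\text{ in }\hat G].$$
Algorithm 1 makes all these quantities small in expectation.

> **Algorithm 1: Anchors$(\hat G,r)$**
>
> 1. Let $J=\lceil n^2\ln n\rceil$. For $j=1,\dots,J$:
>    - Define $\mu_j$ from $g_1,\dots,g_{j-1}$ as in Lemma 1.
>    - Let $P_j$ be the set of $r$ independent draws from $\mu_j$.
>    - Run a reverse search in $\hat G$ from a uniformly random node.
>    - Let $g_j(v)$ indicate that $v$ is exposed with respect to $P_j$.
> 2. Return $P=P_j$ for a uniformly random $j$.

**Lemma 3.** *Let $0\le r<k$ and $\lambda=2\widehat{\mathrm{OPT}}/(r+1)$. The output of Algorithm 1 satisfies $\mathbb E[e_v(P)]\le\lambda$ for every $v$.*

**Proof.** Condition on the rounds before $j$. Let $v_1,\dots,v_r$ be the draws forming $P_j$, and let $v_0$ be one more draw from $\mu_j$. For $0\le i\le r$, consider the event that $v_i$ is exposed with respect to the other $r$ draws. These $r+1$ events are disjoint and equally likely. Each implies that the search meets $\{v_0,\dots,v_r\}$, which has probability at most $\widehat{\mathrm{OPT}}/n$ because $r+1\le k$. The event for $i=0$ has probability $\mathbb E\langle\mu_j,g_j\rangle$, so
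$$n\,\mathbb E\langle\mu_j,g_j\rangle\le\widehat{\mathrm{OPT}}/(r+1).$$
Taking expectations in Lemma 1 gives
$$\mathbb E[e_v(P)]=\frac nJ\sum_j\mathbb E[g_j(v)]\le\frac{\widehat{\mathrm{OPT}}}{r+1}+n\sqrt{\frac{\ln n}{2J}}\le\frac{\widehat{\mathrm{OPT}}}{r+1}+1\le\lambda.$$
The last inequality uses $\widehat{\mathrm{OPT}}\ge k\ge r+1$. ∎

The next lemma shows that anchors computed from $\hat G$ alone protect against every nearby network.

**Lemma 4.** *With $P$ and $\lambda$ as in Lemma 3, every network $G$ and every $S\subseteq V$ satisfy*
$$\mathbb E\,|\sigma(S\cup P)-\hat\sigma(S\cup P)|\le\lambda\cdot\mathrm{dist}(G,\hat G).$$

**Proof.** Fix $P$ and $z$, and run the reverse searches from $z$ in $G$ and $\hat G$ together. While they agree, apply the first of the following rules that fits.

1. If the queue is empty, stop: the run is *finished*.
2. If the next node lies in $P$, stop: the run is *anchored*.
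3. Make a *joint expansion* at the current state $(D,v)$, drawing $T_v\setminus D$ and $\hat T_v\setminus D$ from a maximal coupling. If they differ, stop: the run is *split*.

After stopping, complete the two searches independently. Each search has its correct law.

In a finished or anchored run, $S\cup P$ meets $R_z$ if and only if it meets $\hat R_z$. A joint expansion at $(D,v)$ splits with probability $\mathrm{tv}(D,v)$, and it occurs only if $v$ is exposed in the search in $\hat G$. Summing over $z$ and using (2),
$$|\sigma(S\cup P)-\hat\sigma(S\cup P)|\le\sum_ve_v(P)\min\Big\{1,\sum_u|p_{uv}-\hat p_{uv}|\Big\}.$$
The claim follows from Lemma 3. ∎

### 3.2 Influence Maximization from Samples

Let $A$ be a $\kappa$-approximation algorithm for influence maximization on known networks.

> **Algorithm 2: Influence maximization on an inaccurate network**
>
> **Input:** $\hat G$, $k$, and an error bound $0<d\le k/36$.
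>
> 1. Let $r=\lfloor\sqrt{dk}\rfloor$ and $P=\text{Anchors}(\hat G,r)$.
> 2. Return $S^A=A(\hat G,k-r)\cup P$.

**Theorem 1.** *For every $G$ with $\mathrm{dist}(G,\hat G)\le d$, Algorithm 2 satisfies $\mathbb E[\sigma(S^A)]\ge(\kappa-6\sqrt{d/k})\,\mathrm{OPT}$.*

**Proof.** Let $x=\sqrt{d/k}$, and assume $\kappa\ge6x$, since otherwise there is nothing to prove. We have $r\le xk<r+1$, so $\lambda d\le2x\widehat{\mathrm{OPT}}$. Lemma 4, monotonicity and (1) give
$$\mathbb E[\sigma(S^A)]\ge\kappa(1-x)\widehat{\mathrm{OPT}}-2x\widehat{\mathrm{OPT}}\ge(\kappa-3x)\widehat{\mathrm{OPT}}$$
and
$$\mathrm{OPT}\le\mathbb E[\sigma(S^*\cup P)]\le(1+x)\widehat{\mathrm{OPT}}+2x\widehat{\mathrm{OPT}}.$$
The ratio is therefore at least $(\kappa-3x)/(1+3x)\ge\kappa-6x$. ∎

We combine this with Theorems 1 and 6 of Zhang et al. (2021). Assume that $\gamma\le q_u\le1-\gamma$ for all $u$. Under IC, assume also that $\Pr[v\in S_1]\le1-\alpha$ for all $v$. Their polynomial-time estimators then recover every parameter to within $\varepsilon$, with probability at least $1-\delta$, from $256K\varepsilon^{-2}\ln(12n/\delta)$ clean cascades. Here $K=\alpha^{-2}\gamma^{-3}$ under IC and $K=\gamma^{-6}$ under LT. Their estimate of $p_{uv}$ reads only the seed sets and the indicators of $v\in S_1$.

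**Theorem 2.** *Under these assumptions, let $b+1\le k/36$ and $t\ge1024Kn^4\ln(12n/\delta)$. On $(0,b)$-corrupted samples, ratio $\kappa-6\sqrt{(b+1)/k}$ is attainable with confidence $1-\delta$, in polynomial time and with one call to $A$.*

**Proof.** Run the estimator, set undefined estimates to $0$, and clip all estimates to $[0,1]$. For $v\notin B$ the estimates are those of the clean data. Hence, with probability at least $1-\delta$, the incoming parameters of every $v\notin B$ have total error at most $1/(2n)$.

Under LT, if the incoming estimates of a node sum to more than $1$, scale them to sum to $1$. This moves them by their excess over $1$, so it at most doubles their total error. The resulting network has $\mathrm{dist}(G,\hat G)\le b+1$, and Theorem 1 applies. ∎

## 4 Algorithms under Corrupted Cascades

We now allow $\eta=\Theta(\gamma)$ and arbitrary networks. Section 4.1 finds a network whose first diffusion step resembles the true one. Its parameters may still be far from the truth. Section 4.2 shows that the two networks nevertheless have similar spreads on sets containing both the anchors and a random seed set. Section 4.3 gives the IMS algorithm.

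### 4.1 Network Inference

A *hypothesis* $H=(q',G')$ consists of seeding probabilities satisfying Assumption 1 and a network. Let $L_H$ be the resulting law of $(S_0,S_1)$, and for $U\subseteq V$ let $L_H^U$ be the law of $(S_0,S_1\cap U)$.

Fix $\zeta\in(0,1)$. Let $\mathcal H$ be the set of hypotheses in which all $q'_u-\gamma$ and all $p'_{uv}$ are multiples of $\zeta/n^2$. Then $|\mathcal H|\le(1+n^2/\zeta)^{n^2}$. A *$U$-test* is an event of the form
$$\{(X,Y):L_H^U(X,Y\cap U)>L_{H'}^U(X,Y\cap U)\},\qquad H,H'\in\mathcal H.$$

> **Algorithm 3: Fit the first step**
>
> Search for $\hat H=(\hat q,\hat G)\in\mathcal H$ and $\hat B\subseteq V$, $|\hat B|\le b$, with the following property. For every $U\subseteq V\setminus\hat B$, the probability under $L_{\hat H}$ of every $U$-test is within $3\zeta$ of its frequency in the reported data. Return such a pair, or an arbitrary pair if none exists.

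Let $\Delta_U(X)$ be the total variation distance between the laws of $S_1\cap U$ in $G$ and in $\hat G$, given $S_0=X$.

**Lemma 5.** *Under Assumption 1, let $\eta\le\zeta$ and $t\ge\frac1{2\zeta^2}\ln\frac{2^{n+1}|\mathcal H|^2}{\delta}$. With probability at least $1-\delta$, there is a set $U$ with $|V\setminus U|\le2b$ and $\mathbb E_{X\sim\hat q}[\Delta_U(X)]\le14\zeta$.*

**Proof.** There are at most $2^n|\mathcal H|^2$ tests. By Hoeffding's inequality, with probability at least $1-\delta$ every test has clean frequency within $\zeta$ of its true probability. Assume that this happens.

Rounding the $n^2$ true parameters down gives $H^*\in\mathcal H$ with $\mathrm{TV}(L_{H^*},L_{(q,G)})\le\zeta$. If $U\cap B=\emptyset$, corruption changes the frequency of a $U$-test by at most $\eta$. Hence $(H^*,B)$ has the required property, and so does the returned pair.

Take $U=V\setminus(B\cup\hat B)$. The $U$-test defined by $\hat H$ and $H^*$ shows that $\mathrm{TV}(L^U_{\hat H},L^U_{H^*})\le6\zeta$. Therefore $\mathrm{TV}(L^U_{\hat H},L^U_{(q,G)})\le7\zeta$. In particular, the seed distributions given by $q$ and $\hat q$ are within $7\zeta$, and hence so are $L^U_{(q,G)}$ and $L^U_{(\hat q,G)}$. By the triangle inequality,
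$$\mathbb E_{X\sim\hat q}[\Delta_U(X)]=\mathrm{TV}\big(L^U_{(\hat q,\hat G)},L^U_{(\hat q,G)}\big)\le14\zeta.\qquad∎$$

### 4.2 From the First Step to the Influence Spread

We use the following inequality twice: once across the possible seeds, and once across the nodes they activate. Each use costs a factor of order $\sqrt k$, and the anchors recover a factor of order $k$. The special case that bounds the Euclidean distance is known (Kontorovich, 2025).

**Lemma 6.** *Let $Q,Q'$ be products of Bernoulli distributions with means $(a_j)$ and $(a'_j)$. Let $w_j\in[0,1]$ and $W\ge\max\{1,\sum_jw_j^2a_j\}$. If $\mathrm{TV}(Q,Q')<1/8$, then*
$$\sum_jw_j|a_j-a'_j|\le8\sqrt W\,\mathrm{TV}(Q,Q').$$

**Proof.** For $|\theta|\le1$ and $a\in[0,1]$, the complex number $\omega=1-a+ae^{i\theta}$ has positive real part, and
$$1-a\theta^2\le|\omega|^2\le1,\qquad\frac{\partial}{\partial a}\arg\omega=\frac{\sin\theta}{|\omega|^2}.$$
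Choose $s_j\in\{-1,1\}$ with $s_j(a'_j-a_j)\ge0$. For $0\le\tau\le\tau_0=(2W)^{-1/2}$, let $\psi_\tau(y)=\exp(i\tau\sum_js_jw_jy_j)$. The expectations of $\psi_\tau$ under $Q$ and $Q'$ are products of numbers $\omega$ as above. Thus
$$|\mathbb E_Q\psi_\tau|^2\ge1-\tau^2\sum_jw_j^2a_j\ge1/2.$$
Let $\varphi(\tau)$ be the sum of the arguments of the factors for $Q'$, minus the corresponding sum for $Q$. It is continuous, $\varphi(0)=0$, and
$$\varphi(\tau)\ge\sum_j|a_j-a'_j|\sin(\tau w_j)\ge0.9\,\tau\sum_jw_j|a_j-a'_j|.$$
Whenever $\varphi(\tau)\le\pi/2$, the distance from a point to a ray gives
$$2\,\mathrm{TV}(Q,Q')\ge|\mathbb E_Q\psi_\tau-\mathbb E_{Q'}\psi_\tau|\ge\sin\varphi(\tau)/\sqrt2.$$
Since $\mathrm{TV}(Q,Q')<1/8$, the function $\varphi$ never reaches $\pi/2$. Take $\tau=\tau_0$ and use $\sin\varphi\ge2\varphi/\pi$. This proves the claim with constant $2\pi/0.9<8$. ∎

For the rest of this subsection, let $X\sim q$ for any $q$ satisfying Assumption 1. Fix $\beta\in(0,1/2]$ and put
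$$m=(1+c)k,\qquad M=72m/\beta.$$
Let $\mathcal E$ be any family of sets with $\Pr[X\in\mathcal E]\le\beta^4\gamma/3000$. Call $X$ *typical* if $X\notin\mathcal E$ and $|X|\le M$. The next lemma shows that a difference in parameters cannot hide on atypical seed sets.

**Lemma 7.** *For $y,\hat y\in[0,1]^V$, let $g(X)=\prod_{u\in X}(1-y_u)$ and $\hat g(X)=\prod_{u\in X}(1-\hat y_u)$. If $\max\{\mathbb Eg,\mathbb E\hat g\}\ge\beta$, then*
$$\min\{1,\|y-\hat y\|_1\}\le\frac{32\sqrt m}{\beta\gamma}\,\mathbb E\big[|g-\hat g|\,\mathbf 1\{X\text{ typical}\}\big].$$

**Proof.** Write $h=g-\hat g$, $\xi=\mathbb E|h|$, $\alpha=\mathbb Eg$ and $\hat\alpha=\mathbb E\hat g$. By symmetry assume $\alpha\ge\hat\alpha$, so that $\alpha\ge\beta$. Note that $\hat\alpha>0$ and $\alpha-\hat\alpha\le\xi$. It suffices to prove
$$\min\{1,\|y-\hat y\|_1\}\le\frac{16\sqrt m}{\beta\gamma}\,\xi\quad\text{and}\quad\mathbb E\big[|h|\,\mathbf 1\{X\text{ atypical}\}\big]\le\frac\xi2.\tag{3}$$
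If $\xi\ge\beta/8$, the first inequality is immediate. The second follows from $|h|\le1$ and $\Pr[X\text{ atypical}]\le\beta/3000+\beta/72\le\beta/16$. So assume $\xi<\beta/8$.

*The parameters.* Let $Q,\hat Q$ have densities $F=g/\alpha$ and $\hat F=\hat g/\hat\alpha$ with respect to the law of $X$. They are product distributions. The means of $Q$ are
$$a_u=\frac{q_u(1-y_u)}{1-q_uy_u}\le q_u,$$
and the means $\hat a_u$ of $\hat Q$ are defined likewise. With $s_u^2=q_u(1-q_u)\ge\gamma/2$,
$$|a_u-\hat a_u|=\frac{s_u^2|y_u-\hat y_u|}{(1-q_uy_u)(1-q_u\hat y_u)}\ge s_u^2|y_u-\hat y_u|.\tag{4}$$
Moreover, $\mathrm{TV}(Q,\hat Q)\le(\xi+\alpha-\hat\alpha)/(2\alpha)\le\xi/\beta<1/8$. Apply Lemma 6 with $w\equiv1$ and $W=m$. If $a\ne\hat a$, apply it also with $w_u=|a_u-\hat a_u|/\|a-\hat a\|_2$ and $W=1$. We obtain
$$\|a-\hat a\|_1\le8\sqrt m\,\xi/\beta,\qquad\|a-\hat a\|_2\le8\xi/\beta.\tag{5}$$
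Together, (4) and (5) give the first inequality in (3).

*Seed sets in $\mathcal E$.* Let $\chi_u=(\mathbf 1\{u\in X\}-q_u)/s_u$. The products $\prod_{u\in I}\chi_u$, $I\subseteq V$, are orthonormal. With $x_u=(a_u-q_u)/s_u$, we have $F=\prod_u(1+x_u\chi_u)$ and
$$\prod_u(1+x_u^2)=\mathbb EF^2\le1/\alpha.$$
The same holds with hats. Put $\Gamma=x-\hat x$. By (5), $\|\Gamma\|_2\le12\xi/(\beta\sqrt\gamma)$.

At any point $\bar x$ on the segment from $\hat x$ to $x$, the derivative of $\prod_u(1+\bar x_u\chi_u)$ in direction $\Gamma$ has squared $L^2$ norm
$$\sum_I\Big(\sum_{u\in I}\Gamma_u\prod_{v\in I\setminus\{u\}}\bar x_v\Big)^2\le\|\Gamma\|_2^2\sum_I(|I|+1)\prod_{v\in I}\bar x_v^2\le\|\Gamma\|_2^2\prod_v(1+2\bar x_v^2)\le\frac{\|\Gamma\|_2^2}{(\alpha\hat\alpha)^2}.$$
The first inequality is Cauchy–Schwarz. The second uses $|I|+1\le2^{|I|}$, and the third uses $1+2\bar x_v^2\le(1+x_v^2)^2(1+\hat x_v^2)^2$. Integrating along the segment gives $\|F-\hat F\|_{L^2}\le\|\Gamma\|_2/(\alpha\hat\alpha)$. Since $h=\hat\alpha(F-\hat F)+(\alpha-\hat\alpha)F$,
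$$\|h\|_{L^2}\le\frac{\|\Gamma\|_2}{\alpha}+\frac{\xi}{\sqrt\alpha}\le\frac{13\xi}{\beta^2\sqrt\gamma}.$$
By Cauchy–Schwarz, $\mathbb E[|h|\mathbf 1\{X\in\mathcal E\}]\le13\xi/\sqrt{3000}\le\xi/4$.

*Large seed sets.* We claim that, for every $u$,
$$\mathbb E[|h|\mathbf 1\{u\in X\}]\le2q_u\xi+2|a_u-\hat a_u|.$$
This is clear if $q_u>1/2$. Otherwise, the left side is $q_u\mathbb E|h(X\cup\{u\})|$, and
$$|h(X\cup\{u\})|\le|h(X\setminus\{u\})|+|y_u-\hat y_u|.$$
The claim then follows from $\mathbb E|h(X\setminus\{u\})|\le\xi/(1-q_u)\le2\xi$ and (4).

Summing over $u$ and using (5), we get $\mathbb E[|h|\cdot|X|]\le18m\xi/\beta$. Hence $\mathbb E[|h|\mathbf 1\{|X|>M\}]\le\xi/4$, which completes the proof of (3). ∎

Call a state $(D,v)$ *covered* if
$$\Pr[X\cap(D\cup T_v)=\emptyset]<\beta\quad\text{and}\quad\Pr[X\cap(D\cup\hat T_v)=\emptyset]<\beta.$$
At a covered state, a random seed set is likely to activate the root of the search in both networks. At every other state, a difference between the networks is visible in the first diffusion step.

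**Lemma 8.** *If the state $(D,v)$ is not covered, then*
$$\mathrm{tv}(D,v)\le\frac{32\sqrt m}{\beta\gamma}\,\mathbb E\big[|f_v(X)-\hat f_v(X)|\,\mathbf 1\{X\text{ typical},\ X\cap D=\emptyset\}\big].$$

**Proof.** Recall that $v\in D$. Set $y_u=\hat y_u=1$ for $u\in D$. For $u\notin D$, set $y_u=\tau p_{uv}$ and $\hat y_u=\tau\hat p_{uv}$, where $\tau\in(0,1]$.

Under IC take $\tau=1$. Then $g(X)=\mathbf 1\{X\cap D=\emptyset\}(1-f_v(X))$ and $\mathbb Eg=\Pr[X\cap(D\cup T_v)=\emptyset]$, and likewise for $\hat g$. Lemma 7 and (2) give the claim.

Under LT, every $\tau\in(0,1]$ satisfies
$$\mathbb Eg\ge\Pr[X\cap D=\emptyset]\Big(1-\sum_{u\notin D}q_up_{uv}\Big)=\Pr[X\cap(D\cup T_v)=\emptyset],$$
and likewise for $\hat g$. So Lemma 7 applies. Also,
$$g(X)-\hat g(X)=\tau\,\mathbf 1\{X\cap D=\emptyset\}\big(\hat f_v(X)-f_v(X)\big)+O(\tau^2).$$
Divide the conclusion of Lemma 7 by $\tau$, let $\tau\to0$, and use (2). ∎

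We can now compare the two spreads.

**Lemma 9.** *Let $r=\lfloor\beta k\rfloor$ and $\lambda=2\widehat{\mathrm{OPT}}/(r+1)$, and let $P=\mathrm{Anchors}(\hat G,r)$ be independent of $X$. If $\mathbb E[\Delta_U(X)]\le\beta^4\gamma/24000$, then for every $S\subseteq V$,*
$$\big|\mathbb E\sigma(S\cup P\cup X)-\mathbb E\hat\sigma(S\cup P\cup X)\big|\le2\beta\,\mathbb E\hat\sigma(X)+\lambda|V\setminus U|+\lambda\beta^2m/10.$$

**Proof.** Take $\mathcal E=\{X:\Delta_U(X)\ge1/8\}$. By Markov's inequality, its probability is at most $\beta^4\gamma/3000$.

Run the coupled searches of Lemma 4 with one more rule, placed before rule 3: if the current state is covered, stop and call the run *covered*. These searches are independent of $X$.

Finished and anchored runs contribute nothing to the difference of spreads. Given a covered run, each of $R_z$ and $\hat R_z$ misses $X$ with probability less than $\beta$. Therefore the difference is at most
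$$\beta\sum_z\Pr[\text{the run from }z\text{ is covered}]+\sum_z\Pr[\text{the run from }z\text{ is split}].$$
A covered run has $\hat R_z\cap X\ne\emptyset$ with probability at least $1-\beta\ge1/2$. So the first term is at most $2\beta\,\mathbb E\hat\sigma(X)$.

Let $\nu(D,v)$ be the sum over $z$ of the probability, averaged over $P$, that the run from $z$ makes a joint expansion at $(D,v)$. The second term equals $\sum_{D,v}\nu(D,v)\,\mathrm{tv}(D,v)$, and $\nu$ vanishes on covered states. By Lemma 3, $\sum_D\nu(D,v)\le\lambda$. Thus the nodes outside $U$ contribute at most $\lambda|V\setminus U|$.

For a fixed set $X$, define $w_v(X)=\lambda^{-1}\sum_{D:D\cap X=\emptyset}\nu(D,v)\in[0,1]$. We claim that
$$\lambda\sum_vw_v(X)\hat f_v(X)\le\hat\sigma(X).\tag{6}$$
The left side is the expected number, summed over $z$, of joint expansions that start with $D\cap X=\emptyset$ and discover a node of $X$ in $\hat G$. A run has at most one such expansion, and if it has one then $\hat R_z$ meets $X$. This proves (6).

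Let $X$ be typical. By (1), $\hat\sigma(X)\le(M/k)\widehat{\mathrm{OPT}}\le\lambda M$. So (6) gives $\sum_vw_v(X)^2\hat f_v(X)\le M$. Apply Lemma 6 to the two laws of $S_1\cap U$ given $S_0=X$:
$$\sum_{v\in U}w_v(X)|f_v(X)-\hat f_v(X)|\le8\sqrt M\,\Delta_U(X).$$
Combining this with Lemma 8,
$$\begin{aligned}\sum_{v\in U}\sum_D\nu(D,v)\,\mathrm{tv}(D,v)&\le\frac{32\sqrt m\,\lambda}{\beta\gamma}\,\mathbb E\Big[\mathbf 1\{X\text{ typical}\}\sum_{v\in U}w_v(X)|f_v(X)-\hat f_v(X)|\Big]\\&\le\frac{256\sqrt{72}\,\lambda m}{\beta^{3/2}\gamma}\,\mathbb E[\Delta_U(X)]\le\frac{\lambda\beta^2m}{10}.\end{aligned}$$
The last inequality uses $256\sqrt{72}<2400$. ∎

### 4.3 Influence Maximization from Samples

Lemma 9 lets us trust $\hat G$ on sets that contain $P\cup X$. Algorithm 4 optimizes among such sets and then subsamples to meet the budget.

> **Algorithm 4: IMS from corrupted samples**
>
> **Input:** reported cascades, $k,b,c,\gamma$, and $\varepsilon\in(0,1)$.
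>
> 1. Let $\beta=\varepsilon/10$ and $\zeta=10^{-10}\varepsilon^4\gamma$. Obtain $(\hat q,\hat G)$ from Algorithm 3.
> 2. Let $\hat S$ maximize $\Phi(S)=\mathbb E_{X\sim\hat q}[\hat\sigma(S\cup X)]$ subject to $|S|\le k$.
> 3. Independently draw $P=\text{Anchors}(\hat G,\lfloor\beta k\rfloor)$ and $X\sim\hat q$. Let $Y=\hat S\cup P\cup X$.
> 4. Return a uniformly random subset $S^A$ of $Y$ of size $\min\{k,|Y|\}$.

**Theorem 3.** *Under Assumption 1, suppose that the samples are $(\eta,b)$-corrupted with*
$$\eta\le10^{-10}\varepsilon^4\gamma,\qquad b\le\varepsilon^2k/400.$$
*There is an absolute constant $C$ such that, if $t\ge\frac{Cn^2}{\varepsilon^8\gamma^2}\ln\frac{n}{\varepsilon\gamma\delta}$, then on every IC or LT network Algorithm 4 satisfies*
$$\Pr\Big[\mathbb E[\sigma(S^A)]\ge\Big(\frac1{1+c+1/k}-\varepsilon\Big)\mathrm{OPT}\Big]\ge1-\delta.$$

**Proof.** We may assume $\varepsilon(1+c)<1$. For a suitable $C$, Lemma 5 applies, and we assume that its conclusion holds. Since $14\zeta\le\beta^4\gamma/24000$ and $\hat q$ satisfies Assumption 1, Lemma 9 applies with seed distribution $\hat q$.

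Let $\Phi^*=\Phi(\hat S)$, which is at least both $\widehat{\mathrm{OPT}}$ and $\mathbb E\hat\sigma(X)$. We have $\lambda\le2\Phi^*/(\beta k)$ and $|V\setminus U|\le\beta^2k/2$. The error in Lemma 9 is therefore at most
$$\big(3\beta+\beta(1+c)/5\big)\Phi^*\le\theta\Phi^*,\qquad\text{where }\theta=4\beta(1+c)<1.$$
Apply that lemma to $\hat S$ and to $S^*$, and apply (1) to $\Phi$. We obtain
$$\mathbb E\sigma(Y)\ge(1-\theta)\Phi^*,\qquad\mathrm{OPT}\le\mathbb E\Phi(S^*\cup P)+\theta\Phi^*\le(1+\beta+\theta)\Phi^*.\tag{7}$$

It remains to analyze line 4, for which we use the contention resolution argument of Chekuri et al. (2014). Fix $P$, so that nodes belong to $Y$ independently. Order $V$, and let $\partial_u(Y)$ be the marginal gain in $\sigma$ of adding $u$ to the elements of $Y$ that precede it. Then $\sigma(Y)=\sum_{u\in Y}\partial_u(Y)$, and submodularity gives $\sigma(S^A)\ge\sum_{u\in S^A}\partial_u(Y)$.

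Given $Y$, an element $u\in Y$ is kept with probability
$$\min\{1,k/|Y|\}\ge\frac{k}{k+\beta k+1+|X\setminus\{u\}|}.$$
By Jensen's inequality, the expectation of this probability given $u\in Y$ is at least $1/(1+c+1/k+\beta)$. Both $\min\{1,k/|Y|\}$ and $\partial_u(Y)$ are nonincreasing in $Y$. Apply Lemma 2 conditionally on $u\in Y$, sum over $u$, and average over $P$. This yields
$$\mathbb E\sigma(S^A)\ge\frac{\mathbb E\sigma(Y)}{1+c+1/k+\beta}.$$
Together with (7),
$$\frac{\mathbb E\sigma(S^A)}{\mathrm{OPT}}\ge\frac{1-\theta}{(1+\beta+\theta)(1+\beta)(1+c+1/k)}\ge\frac{1-2\theta-2\beta}{1+c+1/k}\ge\frac1{1+c+1/k}-10\beta.\qquad∎$$

**Discussion.** For $c\le\varepsilon$ and $k\ge1/\varepsilon$, the ratio in Theorem 3 is at least $1-3\varepsilon$. For large $c$ it has order $1/c$, like the guarantee of Zhang et al. (2021, Theorem 4) for clean data. Lines 1 and 2 of Algorithm 4 use exhaustive search, so Theorem 3 is a result about samples and not about running time. We have not optimized its constants.

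## 5 Lower Bounds

The bounds in this section hold for any number of samples and any running time. We start with a standard indistinguishability argument.

**Lemma 10.** *Fix $q$. Let $\mathcal G$ be a finite family of networks whose cascade laws are all within total variation distance $\eta/2$ of one law $L$. Suppose that, for every $S$ with $|S|\le k$, the average of $\sigma(S)/\mathrm{OPT}$ over $\mathcal G$ is at most $\rho$. Then, on $(\eta,0)$-corrupted samples, no algorithm has ratio above $4\rho$ with confidence above $3/4$.*

**Proof.** Run the algorithm on $t$ samples from $L$. For some $G\in\mathcal G$, its expected ratio is at most $\rho$. By Markov's inequality, its ratio on $G$ is at most $4\rho$ with probability at least $3/4$ over these samples.

When the true network is $G$, the adversary maximally couples each clean cascade with a sample from $L$. With probability at least $1/2$, at most $\eta t$ pairs differ, and it can report the samples from $L$. Both events occur with probability at least $1/4$. ∎

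**Theorem 4.** *Under Assumption 1 and $(\eta,0)$-corruption, the following hold for every algorithm with confidence above $3/4$.*

1. *If $n\gamma\le ck$ and $\eta\ge2\gamma$, its ratio is at most $8k/n$.*
2. *Under IC, if $\max\{4,2n\gamma\}\le ck\le n$ and $\eta\ge2\gamma^2$, its ratio is at most $36/c$.*

**Proof.** For the first part, let $q_u=\gamma$ for all $u$. For each $s\in V$, take the network in which $s$ points to every other node with parameter $1$ and there are no other edges. Its cascade law is within $\gamma$ of that of the empty network. Here $\mathrm{OPT}=n$ and $\sigma(S)\le k+n\mathbf 1\{s\in S\}$, so Lemma 10 applies with $\rho=2k/n$.

For the second part, call $h=\lfloor ck/2\rfloor$ nodes *heavy* and seed each with probability $1-\gamma$. Seed the remaining *light* nodes with probability $\gamma$. Assumption 1 holds, and $ck/3\le h\le n/2$. For each pair of heavy nodes, take the network in which these two point to all light nodes with parameter $1$.

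Let $L$ be the law in which all light nodes are active after one step and no other node is ever activated. A true cascade deviates from this only if neither node of the pair is a seed, which has probability $\gamma^2$. A set of $k$ nodes meets a random pair with probability at most $2k/h$. So Lemma 10 applies with
$$\rho=\frac k{n-h}+\frac{2k}h\le\frac9c.\qquad∎$$

The next result shows that the square roots in Theorems 1 and 2 are necessary. For small $c$ and large $k$, so is the order $\varepsilon^2k$ in Theorem 3.

**Theorem 5.** *Let $1\le b\le k/64$ and $n=2k\ell$ for an integer $\ell\ge2$. For every seed distribution and every algorithm, there are a network and a $(0,b)$-corruption such that*
$$\mathbb E\sigma(S^A)\le\Big(1-\tfrac18\sqrt{b/k}\Big)\mathrm{OPT},$$
*where the expectation includes the data. This holds even if the algorithm is given a network $\hat G$ with $\mathrm{dist}(G,\hat G)\le b$.*

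**Proof.** Let $N=k\ell$ and $x=\sqrt{b/k}\le1/8$. The network $\hat G$ is the disjoint union of $k$ outward stars with $\ell$ nodes each and a directed path with $N$ nodes. All edges have parameter $1$.

Let $B$ consist of $b$ independent uniform draws from the path, and obtain $G$ by deleting the edges entering $B$. During data collection, the members of $B$ behave as in $\hat G$. The data are thus independent of $B$.

Fix a set $S$ of at most $k$ seeds, $j$ of them on the path. It misses at least $j\ell=Nj/k$ star nodes. If $j=0$, it misses the whole path. Otherwise let $h=\lfloor N/(2j)\rfloor\ge N/(4j)$. At least $N/2$ path nodes have no seed at distance less than $h$ upstream. Each of them stays inactive with probability at least
$$1-(1-h/N)^b\ge\tfrac12\min\{1,b/(4j)\}.$$
Since $j/k+b/(16j)\ge x/2$ and $x/2\le1/4$, in all cases $\mathbb E_B\,\sigma(S)\le N(2-x/2)$. Hence the algorithm's expected spread satisfies this bound for some fixed $B$.

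On the other hand, seeding $B$, the first path node and $k-2b$ star centers gives $\mathrm{OPT}\ge N(2-2x^2)\ge N(2-x/4)$. The ratio is at most $(2-x/2)/(2-x/4)\le1-x/8$. ∎

Finally, Theorem 3 cannot be obtained by first learning $\sigma$, even on networks that are learnable from clean data.

**Theorem 6.** *Let $n$ be sufficiently large and $ck\ge n\gamma+5\ln n$. There are a seed distribution satisfying Assumption 1, a node $s$, and two IC networks with the following properties.*

1. *In both networks, $\Pr[v\in S_1]\le15/16$ for all $v$.*
2. *The spread of $\{s\}$ is $1$ in the first network and at least $n/2$ in the second.*
3. *If $\eta\ge4\gamma/\sqrt n$, no test tells them apart from $(\eta,0)$-corrupted samples with success probability above $3/4$ on both.*

**Proof.** Take $\ell=\lceil8\ln n\rceil$ hubs, the node $s$, and a directed cycle with parameter $1$ on the other $N=n-\ell-1$ nodes. Every hub points to every cycle node with parameter $1/\ell$. In the second network, $s$ also points to every cycle node with parameter $1/N$. Hubs are seeded with probability $1/2$ and all other nodes with probability $\gamma$, so Assumption 1 holds.

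A cycle node is inactive after one step with probability at least
$$(1-\gamma)^2\big(1-\tfrac1{2\ell}\big)^\ell\big(1-\tfrac\gamma N\big)\ge\tfrac1{16}.$$
The other nodes have no incoming edges, so the first property holds. The second holds because $(1-1/e)N\ge n/2$ for large $n$.

In both networks, the later steps are the same deterministic function of $(S_0,S_1)$. The laws of $S_1$ differ only when $s$ is a seed. By Hoeffding's inequality, at least $\ell/4$ hubs are seeds except with probability $1/n$.

Fix a seed set containing $s$ and that many hubs. Each cycle node is either surely in $S_1$, or belongs to it with probability $f$ in the first network and $f+(1-f)/N$ in the second, where $f\ge1-e^{-1/4}>1/5$. The Kullback–Leibler divergence at such a node is at most its $\chi^2$ divergence, which is $(1-f)/(fN^2)\le4/N^2$. By Pinsker's inequality, the two cascade laws are within
$$\gamma\big(\sqrt{2/N}+1/n\big)\le2\gamma/\sqrt n\le\eta/2.$$
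As in Lemma 10, the adversary can then turn data from the second network into data from the first with probability at least $1/2$. A test that succeeds with probability above $3/4$ on the first network therefore fails with probability above $1/4$ on the second. ∎

## 6 Conclusion and Future Work

For constant $c$ and $k=o(n)$, we have shown that the largest fraction of rewritten cascades that IMS can tolerate has order $\gamma$, on arbitrary IC and LT networks. We have also shown that $b$ corrupted users cost order $\sqrt{b/k}$ in the approximation ratio.

The main open question is whether $\eta=\Theta(\gamma)$ can be tolerated in polynomial time. A constant ratio would follow from an efficient estimator with the guarantee of Lemma 5, since line 2 of Algorithm 4 can be replaced by greedy maximization. It would also be interesting to find the right dependence of $\eta$ on $\varepsilon$, and to decide how much more can be tolerated when the adversary may insert cascades but not remove them.
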